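\documentclass{amsart}
\usepackage{amssymb}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\E{{\bf E}}
\def\d{{\rm d}}
\def\dist{{\bf dist}}
\def\Ex{{\mathbb E}}
\def\cO{{\mathcal O}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\cP{{\mathcal P}}
\def\cN{{\mathcal N}}
\def\cD{{\mathcal D}}
\def\mean{{\sf m}}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Minimax estimation to exponential accuracy]{Minimax estimation of analytic immersions to exponential accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point $\theta$ of a closed real-analytic $n$-dimensional submanifold of a euclidean space is observed in gaussian noise of size $\epsilon$. One estimates $\gamma(\theta)$, where $\gamma$ is an analytic immersion into a complete analytic riemannian manifold. The criterion is the mean squared distance less its leading term $\epsilon^2|\d\gamma|^2$. We construct an analytic prior whose Bayes estimator makes this criterion constant up to $O(e^{-c/\epsilon^2})$. This determines the minimax value to the same accuracy. For a euclidean target, almost every immersion in a gaussian ensemble, and $\epsilon=N^{-1/2}$ with $N$ a large integer, we prove that no Bayes estimator achieves constancy up to $e^{-C/\epsilon^2}$, and that the exact least favourable prior is unique and has between $c\epsilon^{-2n}$ and $C\epsilon^{-2n}$ atoms.
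\end{abstract}

\section{Introduction}

The classical way to find a minimax estimator is to look for a prior whose Bayes estimator has constant risk. When the state lies on a manifold and the noise is small, a smooth prior does this to second order. The present paper determines how much further the method goes on a closed analytic manifold, and how large the support of the exact least favourable prior is.

Levit \cite{Levit} and Bickel \cite{Bickel} found the second-order minimax risk of a bounded normal mean. Butler and Levit \cite{BL,BL2} took the theory to maps between riemannian manifolds, where the second-order term is an eigenvalue of a Schr\"odinger operator and the remainder is $O(\epsilon^6)$. Exact solutions look quite different. On an interval the least favourable prior is discrete \cite{Ghosh,CS}, with at least $c\epsilon^{-1}|\log\epsilon|^{1/2}$ atoms \cite{BD}. For the related problem of channel capacity on an interval, Abbott and Machta \cite{AM} predicted order $\epsilon^{-4/3}$ atoms, and order $\epsilon^{-4n/3}$ in dimension $n$. The law on the interval was recently proved \cite{Fan,Li}, and \cite{Fan} also finds the capacity up to $O(\exp(-c\epsilon^{-2/3}))$. The upper bounds in \cite{Fan,Li} count zeros of functions of one variable, a method that is not available for $n>1$.

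The setting is that of \cite{BL}. Let $\Theta$ be an $n$-dimensional submanifold of $\E=\R^s$, with volume $\d\theta$, and let $\gamma:\Theta\to\Lambda$ be a map into a riemannian manifold. One observes $X\sim{\mathcal N}(\theta,\epsilon^2I)$, whose density is written $\psi_\epsilon(x-\theta)$. The case $\epsilon=N^{-1/2}$ is that of $N$ independent observations of unit variance. An estimator $g:\E\to\Lambda$ has {\em excess risk}
\[
\rho_\epsilon(g,\theta)=\int_\E\dist(g(x),\gamma(\theta))^2\,\psi_\epsilon(x-\theta)\,\d x-\epsilon^2|\d\gamma(\theta)|^2 .
\]
As in \cite[\S5]{BL}, the minimax value and the Bayes value of a prior $\mu$ are
\[
r_\epsilon=\inf_g\sup_\theta\rho_\epsilon(g,\theta),\qquad
B_\epsilon(\mu)=\inf_g\int\rho_\epsilon(g,\theta)\,\d\mu(\theta)\le r_\epsilon .
\]
A prior is {\em least favourable} if it maximizes $B_\epsilon$. If $\gamma$ is a riemannian immersion, then $|\d\gamma|^2=n$ and this is the ordinary minimax problem.

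\subsection{Results}
Let $\Theta$ be closed, let all data be analytic, and let $\gamma$ be an immersion. Theorem \ref{thm:main} constructs an analytic prior whose Bayes estimator $g_\epsilon$ satisfies
\begin{equation}\label{eq:intro}
\sup_\theta|\rho_\epsilon(g_\epsilon,\theta)-r_\epsilon|=O(e^{-c/\epsilon^2}).
\end{equation}
It also shows that
\[
r_\epsilon=\sum_{k\le c_0/\epsilon^2}\alpha_k\epsilon^{2k+4}+O(e^{-c/\epsilon^2}),\qquad|\alpha_k|\le C^{k+1}k!.
\]
Here $\alpha_0$ is the eigenvalue of \cite{BL}, and each later term comes from a linear elliptic equation on $\Theta$. Under the same hypotheses, Theorem \ref{thm:lower} shows that every least favourable prior is within $O(\epsilon^2)$ of the prior of \cite{BL} in Wasserstein distance, and that its support has at least $c\epsilon^{-2n}$ points.

These orders are sharp. Let $\Lambda$ be euclidean, let $\gamma$ be drawn from the gaussian ensemble (\ref{eq:ensemble}) of analytic maps, and let $\epsilon=N^{-1/2}$. Almost surely, if $\gamma$ is an immersion, the following hold for all large $N$. The least favourable prior is unique, and its number of atoms lies between $cN^n$ and $CN^n$ (Theorem \ref{thm:upper}). For every Bayes estimator, the left side of (\ref{eq:intro}) is at least $e^{-C/\epsilon^2}$ (Theorem \ref{thm:sharp}). These two theorems are not proved for curved targets, and they say nothing about an individual map. Their conclusions fail for the inclusion of a round sphere.

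\subsection{Note to Reader}
The map from a prior to the risk of its Bayes estimator smooths like a heat operator. To equalize the risk, one must therefore run a nonlinear heat flow backwards. We cancel the smoothing by an explicit formal integral and then apply Newton's method on shrinking complex domains, in the manner of \cite{Nirenberg}. The upper bound on the support rests on a different idea. Too many atoms would force a very large second derivative of the value of the problem with respect to $\gamma$, and convexity makes this a rare event.

Section \ref{sec:symbols} sets out the calculus of formal series. Section \ref{sec:bayes} applies it to Bayes estimators, and section \ref{sec:exp} proves (\ref{eq:intro}). Section \ref{sec:priors} treats least favourable priors and sharpness, and section \ref{sec:apps} gives examples.

Throughout, $\Theta$ is compact, connected, real-analytic and without boundary, $n\ge1$, $\Lambda$ is complete, connected and real-analytic, and $\gamma$ is real-analytic. We write $h=\epsilon^2$. The positive constants $c,C$ may change from line to line. They do not depend on $h$ or on the parameters $K,t,\delta,A$ below. Bayes estimators take values in a fixed compact subset of $\Lambda$. Hence $B_\epsilon$ is an infimum of weakly continuous functions, and least favourable priors exist.

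\section{Analytic Symbols}\label{sec:symbols}

\subsection{Formal series}
Let $u=\sum h^ku_k$ be a formal series whose coefficients are holomorphic on a set $D$. Put
\[
\|u\|_{K,t}=\sum_{k<K}t^k\sup_D|u_k|.
\]
This is a Banach algebra norm on series modulo $h^K$. One calls $u$ an {\em analytic symbol} if $\sup_D|u_k|\le C^{k+1}k^k$. An equivalent condition is that $\|u\|_{K,c/K}\le C^K$ for some $c,C$ and all $K$. For an analytic symbol and fixed $j$,
\begin{equation}\label{eq:tail}
\Big\|u-\sum_{k<j}h^ku_k\Big\|_{K,t}\le C_jt^j\qquad\text{if }tK\le c .
\end{equation}
A family $u_h$ of holomorphic functions, defined for small $h>0$, {\em realizes} the symbol $u$ if $|u_h-\sum_{k<K}h^ku_k|\le C^{K+1}(Kh)^K$ for all $K$. The sum $\sum_{k\le c/h}h^ku_k$ is a realization when $c$ is small. Any two realizations differ by $O(e^{-c/h})$.

\subsection{Laplace expansions}
Let $\Phi(p,y)$ be real-valued and analytic, with a non-degenerate critical point $y(p)$ and critical value $0$. Fix a positive analytic density $\d y$. In Morse coordinates $Y$ one has $\Phi=\frac12{\sf A}Y\cdot Y$ with ${\sf A}$ constant. The {\em Laplace expansion} of $b$ with phase $\Phi$ is
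\begin{equation}\label{eq:laplace}
\langle b\rangle=\sum_kh^kD_kb,\qquad
D_kb=\frac1{k!}\Big(\frac12{\sf A}^{-1}\partial_Y\cdot\partial_Y\Big)^k(Jb)\Big|_{Y=0},
\end{equation}
where $J$ is the jacobian, normalized to equal $1$ at $Y=0$. It is the formal expansion of $\int e^{-\Phi/h}b\,\d y$, divided by its leading factor.

With $ih$ in place of $h$, (\ref{eq:laplace}) is the stationary phase expansion of a convergent integral. Therefore it does not depend on the coordinates, and an iterated expansion equals the expansion whose phase is the sum of the phases, for a suitable analytic density.

For complex $p$ near the real domain and $k\ge1$, Cauchy's inequalities give $|D_kb(p)|\le(Ck/\delta^2)^k\sup|b|$, the supremum being over $|y-y(p)|<c\delta$. Hence, for $A$ large and $\delta$ small,
\begin{equation}\label{eq:basic}
\|\langle b\rangle-D_0b\|_{3K,t}\le CA^{-2}\|b\|_{3K,t}\qquad\text{if }\delta=A\sqrt{tK}.
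\end{equation}
The next lemma is standard; see \cite{BK} and \cite[\S\S1--2]{Sj}.

\begin{lemma}\label{lem:real}
After shrinking domains, analytic symbols and their realizations are preserved by products, differentiation and substitution. If the critical point of $\Phi$ is a minimum and $b_h$ realizes $b$, then the normalized integral of $e^{-\Phi/h}b_h$ over a small ball $|Y|\le c$ realizes $\langle b\rangle$. The new constants depend only on the given ones.
\end{lemma}

\begin{proof}
For symbols, use (\ref{eq:tail}), (\ref{eq:basic}) and the Banach algebra property. For realizations, only the case $Kh\le c$ needs proof, and each family may be replaced by its first $K$ terms. A product or composite of these polynomials is bounded and holomorphic in $|h|\le2c/K$, so Cauchy's estimate bounds its Taylor remainder. For the integral, expand $Jb_k$ in $Y$ to order $2(K-k)$. The gaussian moment of that order is at most $(CKh)^{K-k}$.
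\end{proof}

\subsection{Complex neighbourhoods}
The nearest-point projection $\pi$ extends to a holomorphic submersion from a neighbourhood of $\Theta$ in $\C^s$ onto a complexification $\Theta_\C$. Put $\pi_v(\theta)=\pi(\theta+v)$ for $v\in\C^s$. Let $0<a\le a_0$, where $a_0\le1$ is small and fixed. Let $\cO_a$ be the space of functions $u$ on $\Theta$ such that $u\circ\pi$ extends holomorphically to each ball $\{\theta+v:|v|<a\}$, $\theta\in\Theta$. Define
\[
|u|_a=\sup_{|v|<a}\sup_\Theta|u\circ\pi_v|,\qquad[u]_a=\sup_{|v|<a}\|u\circ\pi_v\|_{L^2(\Theta)},
\]
and $\|u\|_{a,K,t}=\sum_{k<K}t^k|u_k|_a$ for a series. Fix a finite cover of $\Theta$ by relatively compact patches $V$ of analytic charts. Define $[u]_{a,V}$ in the same way, using $L^2(V)$.

By analytic continuation, $u\circ\pi$ is locally constant on the fibres of $\pi$. So if $|v|<a-\delta$, then $u$ defines a holomorphic function, bounded by $|u|_a$, on the ball of radius $c\delta$ about $\pi_v(\theta)$ in $\Theta_\C$. We call these balls, and the concentric balls in $\C^s$, the {\em $\delta$-balls}. Norms on them are taken over their disjoint union, and $c$ may be decreased finitely many times. In this way (\ref{eq:basic}) gives estimates from $\cO_a$ to $\cO_{a-\delta}$.

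\begin{lemma}\label{lem:scale}
Let $\cL$ be an analytic elliptic operator of second order on $\Theta$, and let $\mean u$ be the integral of $u$ against an analytic density. Suppose that $\cL-\mean$ has an inverse $H$. If $a_0$ is small and $0<\delta<a\le a_0$, then
\begin{enumerate}
\item $[\partial_ju]_{a-\delta,V}\le C\delta^{-1}[u]_{a,V}$ and $|u|_{a-\delta}\le C\delta^{-n}[u]_a$;
\item $H$ preserves $\cO_a$, and $[\partial^\beta Hf]_{a,V}\le C[f]_a$ for $|\beta|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $v\mapsto\pi_v(\theta)$ is a submersion. So $(\partial_ju)\circ\pi_v$ is a combination, with bounded coefficients, of the functions $\partial_{v_i}(u\circ\pi_v)$. Apply Cauchy's inequality to the $L^2(V)$-valued function $v\mapsto u\circ\pi_v$. This argument is local in $\theta$, so it can be iterated. The $\theta$-derivatives of $u\circ\pi_v$ are also combinations of $v$-derivatives, and Sobolev's inequality gives the second estimate.

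(2) For small real $v$, $\pi_v$ is a diffeomorphism of $\Theta$, and $(Hf)\circ\pi_v=H_v(f\circ\pi_v)$, where $H_v^{-1}$ is the conjugate of $\cL-\mean$ by $\pi_v$. The coefficients of $H_v^{-1}$ extend holomorphically in $v$. Hence, for complex $|v|\le a_0$, $H_v$ is a bounded holomorphic family of operators between the Sobolev spaces $W^k\to W^{k+2}$, for $k=0$ and $k=n$. The case $k=n$ shows that $H_v(f\circ\pi_v)$ continues $(Hf)\circ\pi_v$ pointwise to $|v|<a$. The case $k=0$ and the chain rule give the estimate.
\end{proof}

\section{Bayesian Estimators}\label{sec:bayes}

Put $\Gamma=\gamma\circ\pi$ and $\ell(y,\theta)=\dist(y,\gamma(\theta))^2$. In analytic coordinates on $\Lambda$, $\ell$ is analytic near $y=\gamma(\theta)$. Let $P$ be the Laplace expansion in $x$ with phase $\frac12|x-\theta|^2$. Let $Q$ be the Laplace expansion in $\theta$ with phase
\[
\varphi(x,\theta)=\tfrac12|x-\theta|^2-\tfrac12|x-\pi(x)|^2 .
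\]
For a formal series $w$ on $\Theta$, the formal posterior loss of the prior $e^w\d\theta$ is
\[
\Psi_w(y,x)=Q[e^w\ell(y,\cdot)](x).
\]
The formal Bayes estimator $g_w=\Gamma+O(h)$ and its formal risk are defined by
\[
\partial_y\Psi_w(g_w(x),x)=0,\qquad\cR(w)(\theta)=P[\ell(g_w(\cdot),\theta)](\theta).
\]
They do not depend on the coordinates. One has $\cR(w)=\sum h^k\cR_k(w)$, where $\cR_k$ is a polynomial in the derivatives of $w$ with analytic coefficients. Differentiation in $w$ gives $D\cR(w)=T_{b_w}$, where
\begin{align*}
T_bu(\theta)&=P_xQ_{\theta'}[\,b(\theta,x,\theta')\,u(\theta')\,],\\
b_w(\theta,x,\theta')&=-e^{w(\theta')}\,\partial_y\ell(y,\theta)\cdot\big(\partial_y^2\Psi_w(y,x)\big)^{-1}\partial_y\ell(y,\theta')\Big|_{y=g_w(x)} .
\end{align*}
The first lemma is the pointwise form of the expansion in \cite{BL}. Let ${\sf M}=\d\gamma'\d\gamma$, where the prime denotes the transpose.

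\begin{lemma}\label{lem:lead}
$\cR(w)=h|\d\gamma|^2+h^2F(w)$, where
\[
F(w)=\kappa+2\Div({\sf M}\nabla w_0)+\langle{\sf M}\nabla w_0,\nabla w_0\rangle+O(h)
\]
and $\kappa$ is an analytic function that does not depend on $w$.
\end{lemma}

\begin{proof}
One may assume $w=w_0$. Write $g_w=\Gamma+hg_1+\cdots$, and use normal coordinates $z$ at $\theta$ and $y$ at $\gamma(\theta)$. Then $\ell(y,\theta)=|y|^2$, $\partial_y\ell(0,\cdot)=-2\gamma$, $\varphi(\theta,z)=\frac12|z|^2+O(|z|^4)$, and the volume density is $1+O(|z|^2)$. At $x=\theta$, the order $h$ term of the equation for $g_w$ is $2e^wg_1=\Delta_z(e^w\gamma)$. So on $\Theta$
\[
g_1=\tfrac12\tau(\gamma)+\d\gamma(\nabla w),
\]
where $\tau$ is the tension field. At $\theta$, $\d\Gamma$ vanishes on the normal space and $\Delta_x\Gamma=\tau(\gamma)$. Hence
\[
P|g_w|^2=h|\d\gamma|^2+h^2\Big(\tfrac18\Delta_x^2|\Gamma|^2+\langle\tau(\gamma),g_1\rangle+2\langle\d\gamma,\nabla g_1\rangle+|g_1|^2\Big)+O(h^3).
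\]
With $b=\d\gamma(\nabla w)$, the terms that involve $w$ are $2\langle\tau(\gamma),b\rangle+2\langle\d\gamma,\nabla b\rangle+|b|^2=2\Div(\d\gamma'b)+|b|^2$.
\end{proof}

\begin{lemma}\label{lem:bounds}
There are $c_1,A_1,C$, depending on $w_0$ only through a bound for $|w_0|_a$, with the following property. Let $A\ge A_1$ and $\delta=A\sqrt{tK}<a$. On the set $\|w-w_0\|_{a,3K,t}\le c_1$, the series $g_w$, $\cR(w)$ and $b_w$ are bounded by $C$ and are $C$-Lipschitz in $w$, for the norm $\|\cdot\|_{3K,t}$ on the $\delta$-balls. If $w$ is an analytic symbol, so are $g_w$, $F(w)$ and $b_w$.
\end{lemma}

\begin{proof}
Let $y$ range over a ball of fixed radius about $\Gamma(x)$. By (\ref{eq:basic}), $\Psi_w$ differs in norm from $e^{w_0(\pi(x))}\ell(y,\pi(x))$ by at most $C(c_1+A^{-2})$, and it is Lipschitz in $w$. The latter function has a uniformly non-degenerate critical point at $y=\Gamma(x)$. The contraction principle in the Banach algebra therefore gives $g_w$, with $\|g_w-\Gamma\|\le C(c_1+A^{-2})$. It also gives the inverse of $\partial_y^2\Psi_w$ at $g_w$. Both are bounded and Lipschitz in $w$. Substitution gives the claim for $b_w$, and (\ref{eq:basic}) applied to $P$ gives it for $\cR(w)$. For the last statement, keep $\delta$ fixed, take $t=\delta^2/(A^2K)$ and use (\ref{eq:tail}).
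\end{proof}

\begin{proposition}\label{prop:real}
Let $w$ be a real analytic symbol with a real realization $w_h$, and let $F_h$ realize $F(w)$. Every Bayes estimator $g$ of the prior proportional to $e^{w_h}\d\theta$ satisfies
\[
\rho_\epsilon(g,\theta)=h^2F_h(\theta)+O(e^{-c/h})
\]
uniformly in $\theta$. The constants depend on $w,w_h,F_h$ only through their defining bounds.
\end{proposition}

\begin{proof}
Let $x$ be real and near a point $\theta_0\in\Theta$. The point $g(x)$ minimizes
\[
y\mapsto h^{-n/2}\int e^{-\varphi(x,\theta)/h}e^{w_h(\theta)}\ell(y,\theta)\,\d\theta .
\]
This function converges, uniformly on compact sets, to a positive multiple of $\ell(y,\pi(x))$. So $g(x)\to\Gamma(x)$ uniformly. For $y$ near $\Gamma(x)$, Lemma \ref{lem:real} shows that the function, once normalized, is within $O(e^{-c/h})$ of a realization $\Psi_h$ of $\Psi_w$. For small $h$, $\Psi_h$ is uniformly convex in $y$ there.

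Let $g_h$ be a real realization of $g_w$. Then $\partial_y\Psi_h(g_h(x),x)$ realizes $0$, so it is $O(e^{-c/h})$. Uniform convexity gives $g(x)=g_h(x)+O(e^{-c/h})$. For $\theta$ near $\theta_0$ the remaining values of $x$ contribute $O(e^{-c/h})$ to the risk, because the loss of $g$ is bounded. Now apply Lemma \ref{lem:real} to $P$, and cover $\Theta$ by finitely many such neighbourhoods.
\end{proof}

\section{An Expansion of the Minimax Risk}\label{sec:exp}

In this section $\gamma$ is an immersion. By Proposition \ref{prop:real}, the task is to find an analytic symbol $w$ such that $F(w)$ has constant coefficients.

The operator $L=4\Div({\sf M}\nabla\,\cdot\,)+\kappa$ is that of \cite{BL}, and it is elliptic. Its largest eigenvalue $\alpha$ has a positive analytic eigenfunction $\omega$, with $\int\omega^2\d\theta=1$. Put $w_0=2\log\omega$. By Lemma \ref{lem:lead}, if $w=w_0+O(h)$, then
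\begin{equation}\label{eq:lin}
F(w)=\alpha+O(h),\qquad DF(w)=\cL+O(h),\qquad\cL u=2\omega^{-2}\Div(\omega^2{\sf M}\nabla u).
\end{equation}
Let $\mean u=\int u\,\omega^2\d\theta$. The operator $\cL-\mean$ is injective and has index $0$, so it has an inverse $H$. Note that $\cL Hf-f$ is constant.

For $k\ge1$, adding $h^kw_k$ to $w$ changes the $k$-th coefficient of $F(w)$ by $\cL w_k$ and leaves the earlier ones alone. So one can fix a real polynomial $w^\flat=w_0+hw_1+h^2w_2+h^3w_3$, with analytic coefficients, such that $F(w^\flat)$ is constant modulo $h^4$. Take $a_0$ so small that Lemma \ref{lem:scale} holds, and that $w^\flat$ and $b_{w^\flat}$ are analytic symbols on balls of a fixed radius about all the points $\pi_v(\theta)$, $|v|\le a_0$.

The coefficient of $h^k$ in $T_b$ has order $2k$. The following lemma halves this order. The change of variables in its proof is Kuranishi's; compare \cite[\S4]{Sj}.

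\begin{lemma}\label{lem:G}
There is a Laplace expansion $G=1+O(h)$ on $\Theta$ such that, for every $b$ independent of $h$, $T_bG=\sum h^k\cP_k[b]$, where in each chart
\[
\cP_k[b]=\sum_{|\beta|\le k}c_{k\beta}\,\partial^\beta,\qquad
|c_{k\beta}(\theta)|\le C^{k+1}k^{k-|\beta|}\delta^{|\beta|-2k}\sup|b| .
\]
Here $\theta\in\Theta_\C$ is near $\Theta$, and the supremum is over the ball of radius $c\delta$ about $(\theta,\theta,\theta)$.
\end{lemma}

\begin{proof}
The phase of $T_b$ is $\Phi(\theta,x,\theta')=\frac12|x-\theta|^2+\varphi(x,\theta')$. Its hessian in $x$ is positive definite at $x=\theta=\theta'$. Let $S(\theta,\theta')$ be its critical value in $x$. Then $S$ is analytic near the diagonal, and $S=\frac14|\theta-\theta'|^2+O(|\theta-\theta'|^3)$. Let $Gf(\theta')$ be the Laplace expansion of $f(\theta'')$ in $\theta''$ with phase $-S(\theta'',\theta')$.

The operator $T_bG$ is the Laplace expansion in $(x,\theta',\theta'')$ with phase $\Phi-S(\theta'',\theta')$. By the Morse lemma in $x$, $\Phi=\frac12|W|^2+S(\theta,\theta')$. In a chart, put
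\[
z=\theta''-\theta,\qquad\eta=\int_0^1\partial_1S(\theta+rz,\theta')\,\d r .
\]
Since $\partial_1\partial_2S$ is invertible on the diagonal, $(W,\eta,z)$ are coordinates centred at the critical point. In them the phase is $\frac12|W|^2-\eta\cdot z$. By (\ref{eq:laplace}),
\[
\cP_k[b]f(\theta)=\frac1{k!}\big(\tfrac12\Delta_W-\partial_\eta\cdot\partial_z\big)^k\big(Jb\,f(\theta+z)\big)\Big|_{0}.
\]
This is a sum of at most $C^k$ terms. In each, $|\beta|\le k$ derivatives fall on $f$, and the other $2k-|\beta|$ fall on $Jb$. Cauchy's inequalities and $k!\ge(k/e)^k$ give the bound.
\end{proof}

If $w=w_0+O(h)$, then by (\ref{eq:lin}) the operator $DF(w)G-\mean$ is invertible on formal series. Define
\[
{\mathcal I}_w=G\,\big(DF(w)G-\mean\big)^{-1}.
\]
For every $f$, the series $DF(w){\mathcal I}_wf-f$ has constant coefficients.

\begin{lemma}\label{lem:inverse}
Fix $A$ large enough. Let $K\ge4$, $\delta=A\sqrt{tK}$ and $4\delta<a\le a_0$. Suppose that $w\equiv w^\flat$ modulo $h^4$ and $\|w-w^\flat\|_{a,3K,t}\le t^3$. Then
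\[
\|F(w)\|_{a-\delta,2K,t}\le Ct^{-2},\qquad
\|{\mathcal I}_wf\|_{a-4\delta,2K,t}\le Ct^{-n/2}\|f\|_{a-\delta,2K,t}.
\]
\end{lemma}

\begin{proof}
Since $tK\le A^{-2}$, Lemma \ref{lem:bounds} applies, and it gives the first estimate. Together with (\ref{eq:tail}) for $b_{w^\flat}$, it also gives
\[
b_w=b_0+hb_1+h^2b_2+h^3\tilde b,\qquad\|\tilde b\|_{2K,t}\le C\ \text{ on the $\delta$-balls},
\]
where $b_0,b_1,b_2$ are the first coefficients of $b_{w^\flat}$.

Put $E_k=\cP_k[b_0]+\cP_{k-1}[b_1]+\cP_{k-2}[b_2]$, omitting negative indices. By Lemma \ref{lem:G} with a fixed radius, $E_k$ has order at most $k$, and its coefficient of $\partial^\beta$ is bounded by $C^{k+1}k^{k-|\beta|}$. Since $DF(w)=h^{-2}T_{b_w}$, (\ref{eq:lin}) shows that $E_0=E_1=0$ and $E_2=\cL$. Therefore
\[
\big(DF(w)G-\mean\big)H=1+\cN,\qquad\cN=\sum_{l\ge1}h^l\cN_l,\qquad
\cN_l=E_{l+2}H+\sum_{k+i=l-1}\cP_k[\tilde b_i]H .
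\]

Let $\delta'=\delta/(2K)$ and $l<2K$. We bound $\cN_l$ from $[\,\cdot\,]_{a'}$ to $[\,\cdot\,]_{a'-l\delta'}$, uniformly for $l\delta'<a'\le a-\delta$. By Lemma \ref{lem:scale}, $H$ absorbs two derivatives with no loss of width. Each further derivative costs a factor $CK/\delta$ and a width $\delta'$. Since $l+2\le3K/\delta$, the norm of $E_{l+2}H$ is at most $(CK/\delta)^l$. The norm of $\cP_k[\tilde b_i]H$ is at most $C(CK/\delta^2)^k\sup|\tilde b_i|$. The resulting bounds $\vartheta_l$ for $\cN_l$ satisfy
\[
\sum_{1\le l<2K}t^l\vartheta_l\le\sum_{l\ge1}\Big(\frac{CtK}{\delta}\Big)^l+Ct\sum_{k\ge0}\Big(\frac{CtK}{\delta^2}\Big)^k\le CA^{-2}\le\frac12 .
\]

Modulo $h^{2K}$, the Neumann series for $(1+\cN)^{-1}$ contains only products $\cN_{l_1}\cdots\cN_{l_r}$ with $\sum l_i<2K$. Each of them loses less than $\delta$ of width. So $u=H(1+\cN)^{-1}f$ satisfies
\[
\sum_{k<2K}t^k[u_k]_{a-2\delta}\le C\|f\|_{a-\delta,2K,t}.
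\]
Lemma \ref{lem:scale}(1) gives $\|u\|_{a-3\delta,2K,t}\le C\delta^{-n}\|f\|_{a-\delta,2K,t}$. Finally ${\mathcal I}_wf=Gu$, and the lemma follows from (\ref{eq:basic}) and $\delta\ge\sqrt t$.
\end{proof}

\begin{proposition}\label{prop:newton}
There is a real analytic symbol $w\equiv w^\flat$ modulo $h^4$ such that $F(w)$ has constant coefficients. If $|f|_{a_0}\le1$, then ${\mathcal I}_wf$ is an analytic symbol, with bounds independent of $f$.
\end{proposition}

\begin{proof}
Put $K_j=2^{j+2}$ and $w^{(0)}=w^\flat$. Suppose that $w^{(j)}$ has degree less than $K_j$ and that $F(w^{(j)})$ is constant modulo $h^{K_j}$. Let $f^{(j)}$ be the sum of the terms of $F(w^{(j)})$ with degrees in $[K_j,2K_j)$. Let $u^{(j)}$ be $-{\mathcal I}_{w^{(j)}}f^{(j)}$ with its terms of degree $\ge2K_j$ removed, and put $w^{(j+1)}=w^{(j)}+u^{(j)}$. As $u^{(j)}$ is divisible by $h^{K_j}$, the series $F(w^{(j+1)})$ is constant modulo $h^{2K_j}$. The formal limit $w$ therefore makes $F(w)$ constant. It remains to bound its coefficients.

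There is a fixed $p$ such that, whenever Lemma \ref{lem:inverse} applies to $w^{(j)}$ with $K=K_j$,
\begin{equation}\label{eq:step}
\|u^{(j)}\|_{a-4\delta,2K_j,t}\le t^{-p}.
\end{equation}
Put $q=4(p+4)$ and $\Pi_j=\prod_{i\ge j}(1+q/K_i)$. Fix an integer $J$. For a small $\sigma>0$, define
\[
t_j=\big(\sigma\max\{K_j^{-2},K_J^{-1}\}\big)^{1/\Pi_j},\qquad\delta_j=A\sqrt{t_jK_j},\qquad0\le j\le J .
\]
Then $t_{j+1}\le t_j^{1+q/K_j}$ and $t_J\ge\sigma/K_J$. Also $1-1/\Pi_j\le2q/K_j$, and $K_j^{4q/K_j}$ is bounded, so
\[
t_j\le C\sigma^{1/\Pi_0}\max\{K_j^{-2},K_J^{-1}\}.
\]
Hence $\sigma$ can be chosen, independently of $J$, so that $4\sum_{j\le J}\delta_j\le a_0/2$ and $\sum_{j\le J}t_j\le1$. Starting from $a_0$, put $a_{j+1}=a_j-4\delta_j$.

We claim that
\begin{equation}\label{eq:ind}
\|h^{-3}(w^{(j)}-w^\flat)\|_{a_j,3K_j,t_j}\le\sum_{i<j}t_i,\qquad j\le J .
\end{equation}
This is trivial for $j=0$. If it holds for some $j<J$, then Lemma \ref{lem:inverse} applies with $a=a_j$ and $t=t_j$. Since $K_j-3\ge K_j/4$, (\ref{eq:step}) gives
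\[
\|h^{-3}u^{(j)}\|_{a_{j+1},3K_{j+1},t_{j+1}}\le(t_{j+1}/t_j)^{K_j-3}\,t_j^{-p-3}\le t_j^{\,q/4-p-3}=t_j .
\]
This proves (\ref{eq:ind}) for $j+1$.

For $k\ge4$, choose $J$ with $k<K_J\le2k$. Then (\ref{eq:ind}) gives $|w_k|_{a_0/2}\le t_J^{-k}\le(2k/\sigma)^k$, so $w$ is an analytic symbol. Finally ${\mathcal I}_wf\equiv{\mathcal I}_{w^{(J)}}f$ modulo $h^{K_J}$. For $k<K_J$, Lemma \ref{lem:inverse} bounds its $k$-th coefficient in $\cO_{a_0/2}$ by $Ct_J^{-k-n/2}$. This proves the second statement.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Let $\gamma:\Theta\to\Lambda$ be an analytic immersion. There are analytic functions $w_k$ on $\Theta$ and numbers $\alpha_k$, with
\[
w_0=2\log\omega,\qquad\alpha_0=\alpha,\qquad\sup|w_k|+|\alpha_k|\le C^{k+1}k!,
\]
that have the following property. Fix a sufficiently small $c_0>0$. Let $\lambda_\epsilon$ be the prior with density proportional to $\exp\sum_{k\le c_0/\epsilon^2}\epsilon^{2k}w_k$, and let $g_\epsilon$ be a Bayes estimator for it. Then, for some $c>0$,
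\begin{enumerate}
\item $r_\epsilon=\sum_{k\le c_0/\epsilon^2}\alpha_k\epsilon^{2k+4}+O(e^{-c/\epsilon^2})$;
\item $\rho_\epsilon(g_\epsilon,\theta)=r_\epsilon+O(e^{-c/\epsilon^2})$, uniformly in $\theta$;
\item $B_\epsilon(\lambda_\epsilon)=r_\epsilon+O(e^{-c/\epsilon^2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w$ from Proposition \ref{prop:newton}, and write $F(w)=\sum\alpha_kh^k$. This is an analytic symbol by Lemma \ref{lem:bounds}. By Proposition \ref{prop:real}, $\rho_\epsilon(g_\epsilon,\theta)$ equals the sum in (1) up to $O(e^{-c/h})$. All three statements follow from
\[
\min_\theta\rho_\epsilon(g_\epsilon,\theta)\le B_\epsilon(\lambda_\epsilon)\le r_\epsilon\le\max_\theta\rho_\epsilon(g_\epsilon,\theta).\qedhere
\]
\end{proof}

\section{Optimal Priors}\label{sec:priors}

\subsection{Optimal priors, I}
Let $W_1$ be the Wasserstein distance for the metric of $\E$. The principle that exponential flatness forces many atoms appears, for channel capacity, in \cite{FBD,Fan}.

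\begin{theorem}\label{thm:lower}
Let $\gamma$ be an analytic immersion. For small $\epsilon$, every least favourable prior $\mu$ satisfies $W_1(\mu,\omega^2\d\theta)\le C\epsilon^2$, and its support has at least $c\epsilon^{-2n}$ points.
\end{theorem}

\begin{proof}
Let $f$ be real with $|f|_{a_0}\le1$, and put $u={\mathcal I}_wf$. For complex $|\zeta|\le2$, the symbols $w+\zeta u$ and $F(w+\zeta u)$ have uniform bounds. Realize them by truncation at a common order $c/h$. The truncation of $F(w+\zeta u)$ is bounded and holomorphic in $\zeta$. Its derivative at $\zeta=0$ is $f+k_h$, where $k_h$ is a constant. By Proposition \ref{prop:real} and Theorem \ref{thm:main}, for real $|\zeta|\le1$ there is an estimator with excess risk
\[
r_\epsilon+h^2\zeta(f+k_h)+O(h^2\zeta^2+e^{-c/h}).
\]
Let $\mu'$ be either $\mu$ or $\lambda_\epsilon$. Then $B_\epsilon(\mu')\ge r_\epsilon-O(e^{-c/h})$. Integration against $\mu'$ gives
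\[
\zeta\int(f+k_h)\,\d\mu'\ge-C\zeta^2-Ce^{-c/h}.
\]
Take $\zeta=\pm e^{-c/2h}$ and subtract the two cases. By homogeneity,
\begin{equation}\label{eq:quad}
\Big|\int f\,\d\mu-\int f\,\d\lambda_\epsilon\Big|\le Ce^{-c/h}|f|_{a_0}.
\end{equation}

Now let $f$ be $1$-Lipschitz on $\E$ and vanish at a point of $\Theta$. By Jackson's theorem, on a cube containing $\Theta$ it is within $C/D$ of a polynomial $f_D$ of degree at most $D$ in each variable. Bernstein's growth inequality gives $|f_D|_{a_0}\le Ce^{CD}$. Take $D=\lfloor c'/h\rfloor$ with $c'$ small. Then (\ref{eq:quad}) gives $W_1(\mu,\lambda_\epsilon)\le Ch$. The density of $\lambda_\epsilon$ is $\omega^2+O(h)$, so the first claim follows.

Suppose that the support has $M<\infty$ points. Its $r$-neighbourhood has $\omega^2\d\theta$-measure at most $CMr^n$. Testing with the distance to the support gives
\begin{equation}\label{eq:quant}
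W_1(\mu,\omega^2\d\theta)\ge cM^{-1/n},
\end{equation}
and the second claim follows.
\end{proof}

\subsection{Random maps}
For the rest of this section $\Lambda=\R^m$, with standard basis ${\bf 1}_1,\dots,{\bf 1}_m$, and $h\le1$. Let $e_1,e_2,\dots$ be a real orthonormal basis of $L^2(\Theta)$ with $\Delta e_j=-\nu_j^2e_j$ and $0=\nu_1\le\nu_2\le\cdots$. Weyl's law and Sobolev's inequality give $1+\nu_j\asymp j^{1/n}$ and $\|e_j\|_{C^1}\le C(1+\nu_j)^{n+1}$. For a function or a measure, put
\[
\|u\|_{(b)}^2=\sum_je^{2b\nu_j}|\langle u,e_j\rangle|^2,\qquad b\in\R .
\]
We use the following consequence of Boutet de Monvel's theorem \cite{BdM,Lebeau}. There are $a_*>0$ and an increasing family of relatively compact neighbourhoods $\Theta_b$ of $\Theta$ in $\Theta_\C$, the Grauert tubes, such that for $0<b<b'\le a_*$
\begin{equation}\label{eq:bdm}
\sup_{\Theta_b}|u|\le C\|u\|_{(b')},\qquad\|u\|_{(b)}\le C\sup_{\Theta_{b'}}|u| .
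\end{equation}
The suprema refer to the holomorphic extension of $u$.

Fix $0<a\le a_*$, and let $\xi_j$ be independent standard gaussian vectors in $\R^m$. ``Almost every $\gamma$'' refers to the law of
\begin{equation}\label{eq:ensemble}
\gamma=\sum_je^{-a\nu_j}\,\xi_j\,e_j .
\end{equation}
Almost surely $\|\gamma\|_{(b)}<\infty$ for all $b<a$, so $\gamma$ is analytic. The law charges every non-empty $C^1$-open set. If $m\ge2n$, then $\gamma$ is almost surely an immersion, by Whitney's general position argument. Put
\[
b_1=0.6a,\qquad b_2=0.7a,\qquad b_3=0.8a,\qquad b_4=0.9a .
\]
For $\theta$ in a bounded subset of $\C^s$, the quantity $(2\pi h)^{s/2}|\psi_\epsilon(x-\theta)|$ lies between the two values $\exp(-(|x|^2\pm C(1+|x|))/2h)$. Hence
\begin{equation}\label{eq:gauss}
\int_\E\frac{\sup_{\theta\in\Theta_{b_4}}|\psi_\epsilon(x-\theta)|^2}{\inf_{\theta\in\Theta}\psi_\epsilon(x-\theta)}\,\d x\le e^{C/h}.
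\end{equation}

Write $B(\mu,\gamma)$ for the Bayes value, and $V(\gamma)=\max_\mu B(\mu,\gamma)$. The Bayes estimator is the posterior mean, so
\[
B(\mu,\gamma)=\Ex\big|\gamma(\theta)-\Ex[\gamma(\theta)\mid X]\big|^2-h\int|\d\gamma|^2\,\d\mu .
\]
This is a quadratic form in $\gamma$, and its first term is non-negative. So for smooth $e:\Theta\to\R^m$ the function $\phi(\zeta)=V(\gamma+\zeta e)+\zeta^2\|e\|_{C^1}^2$ is convex. Define
\[
D_e=\liminf_{\zeta\to0}\frac{\phi(\zeta)+\phi(-\zeta)-2\phi(0)}{\zeta^2}\in[0,\infty],\qquad
Z_\epsilon(\gamma)=\sum_{i,j}e^{-2b_1\nu_j}D_{e_j{\bf 1}_i}.
\]

\begin{lemma}\label{lem:Z}
$\Ex Z_\epsilon\le C$, uniformly for $\epsilon\le1$.
\end{lemma}

\begin{proof}
Let $e=e_j{\bf 1}_i$, and let $\zeta$ be the coefficient of $e$ in $\gamma$. It is gaussian with variance $e^{-2a\nu_j}$. Fix the other coefficients, and form $\phi$ at the base point $\gamma-\zeta e$. For almost every $\zeta$, $D_e$ is the density of the absolutely continuous part of the positive measure $\phi''$. Gaussian integration by parts gives $\Ex D_e\le e^{2a\nu_j}\Ex[\zeta\phi'(\zeta)]$. Also
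\[
|\phi'(\zeta)|\le C\|e\|_{C^1}\big(\|\gamma\|_{C^1}+|\zeta|\,\|e\|_{C^1}\big).
\]
Hence $\Ex D_e\le C(1+\nu_j)^{2n+2}e^{a\nu_j}$. The sum converges because $2b_1>a$.
\end{proof}

\subsection{Optimal priors, II}
In the next two statements, $\gamma$ is a fixed map with $\|\gamma\|_{(b)}<\infty$ for all $b<a$, and $Z_\epsilon=Z_\epsilon(\gamma)$ is finite. The constants may depend on $\gamma$. Let $\mu$ be least favourable, with Bayes estimator $g$, and define
\[
\cD e(\theta)=\big(\gamma(\theta)-\Ex_\theta g(X)\big)\cdot e(\theta)-h\langle\d\gamma,\d e\rangle_\theta .
\]
We write $\sigma(f)$ for $\int f\,\d\sigma$.

\begin{lemma}\label{lem:second}
Let $\sigma$ be a finite linear combination of point masses in the support of $\mu$. Then
\[
|\sigma(\cD e)|\le Y\,\|\sigma\|_{(-b_3)}\|e\|_{(b_1)},\qquad Y=Ce^{C/h}(1+Z_\epsilon)^{1/2}.
\]
\end{lemma}

\begin{proof}
First let $\sigma$ have a bounded density with respect to $\mu$, and let $\sigma(1)=0$. Put $p_\mu=\psi_\epsilon*\mu$ and
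\[
I_\sigma(x)=\int(\gamma(\theta)-g(x))\,\psi_\epsilon(x-\theta)\,\d\sigma(\theta),\qquad q(\sigma)=\int\frac{|I_\sigma|^2}{p_\mu}\,\d x .
\]
The function $B(\mu+\beta\sigma,\gamma+\zeta e)$ is smooth near $\beta=\zeta=0$. Its $\beta$-derivative is the $\sigma$-integral of the excess risk of the Bayes estimator. At the origin, that estimator has $\beta$-derivative $I_\sigma/p_\mu$ and $\zeta$-derivative $\hat e=\Ex[e(\theta)\mid X]$. So at the origin
\[
B_{\beta\beta}=-2q(\sigma),\qquad
B_{\beta\zeta}=2\sigma(\cD e)-2\int I_\sigma\cdot\hat e\,\d x,\qquad
B_{\zeta\zeta}\ge-2\|e\|_{C^1}^2 .
\]
For every real $y$ and small $\zeta$, $V(\gamma+\zeta e)\ge B(\mu+y\zeta\sigma,\gamma+\zeta e)$, with equality at $\zeta=0$. Therefore $D_e\ge2yB_{\beta\zeta}-2y^2q(\sigma)$ for all $y$. If $D_e$ is finite, this says that $B_{\beta\zeta}^2\le2D_e\,q(\sigma)$. With the Cauchy--Schwarz inequality for the integral,
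\begin{equation}\label{eq:cross}
|\sigma(\cD e)|\le\big(D_e^{1/2}+\sup|e|\big)\,q(\sigma)^{1/2}.
\end{equation}

By (\ref{eq:bdm}), $|I_\sigma(x)|\le C\|\sigma\|_{(-b_3)}\sup_{\Theta_{b_4}}|\psi_\epsilon(x-\cdot)|$. So (\ref{eq:gauss}) gives $q(\sigma)\le Ce^{C/h}\|\sigma\|_{(-b_3)}^2$. If $\sigma(1)\ne0$, apply (\ref{eq:cross}) to $\sigma-\sigma(1)\mu$. Here $I_\mu=0$, $|\mu(\cD e)|\le C\|e\|_{C^1}$ and $|\sigma(1)|\le C\|\sigma\|_{(-b_3)}$. In either case
\[
|\sigma(\cD e)|\le Ce^{C/h}\big(D_e^{1/2}+\|e\|_{C^1}\big)\|\sigma\|_{(-b_3)}.
\]
This inequality passes to weak limits of measures $\sigma$ of bounded total variation. Each point mass in the support is such a limit of normalized restrictions of $\mu$ to balls. Finally, use the inequality for each $e_j{\bf 1}_i$, expand a general $e$ in this basis, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:count}
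If $\d\gamma$ vanishes nowhere, then the least favourable prior is unique, and its support has at most $C\big(h^{-1}+\log(1+Z_\epsilon)\big)^n$ points.
\end{proposition}

\begin{proof}
There is $c>0$ such that, at each point, $|\d\gamma_i|^2\ge c$ for some coordinate $\gamma_i$. So it suffices to bound the number $M$ of distinct support points $\theta_1,\dots,\theta_M$ at which this holds for one fixed $i$.

The real measures on these points form an $M$-dimensional space. Choose a basis $\sigma_M,\dots,\sigma_1$, in that order, which is orthonormal for $\|\cdot\|_{(-b_2)}$ and such that $\sigma_k$ annihilates $e_1,\dots,e_{k-1}$. This is possible because each step imposes $M-1$ linear conditions. Then
\[
\|\sigma_k\|_{(-b_3)}\le e^{-a\nu_k/10}.
\]
Let $u_1,\dots,u_M$ be the Riesz representatives of the $\sigma_k$. They are orthonormal for $\|\cdot\|_{(b_2)}$, and $\sigma_k(u_l)=\delta_{kl}$. For $\zeta\in\C$, define the matrix
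\[
\Omega(\zeta)_{kl}=\sigma_k\big(\cD(e^{\zeta\gamma_i}u_l{\bf 1}_i)\big).
\]
By (\ref{eq:bdm}), multiplication by $e^{\zeta\gamma_i}$ is bounded from $\|\cdot\|_{(b_2)}$ to $\|\cdot\|_{(b_1)}$, uniformly for $|\zeta|=1$. So by Lemma \ref{lem:second}, the $k$-th row of $\Omega(\zeta)$ has euclidean norm at most $CYe^{-a\nu_k/10}$. Hadamard's inequality and Weyl's law give
\begin{equation}\label{eq:had}
|\det\Omega(\zeta)|\le(CY)^M\exp(-cM^{1+1/n}),\qquad|\zeta|=1 .
\end{equation}

On the other hand,
\[
\cD(e^{\zeta\gamma_i}u{\bf 1}_i)=e^{\zeta\gamma_i}\big(\cD(u{\bf 1}_i)-\zeta h|\d\gamma_i|^2u\big),
\]
and the matrices $(\sigma_k\{\theta_r\})$ and $(u_l(\theta_r))$ are inverse to each other. It follows that $\exp(-\zeta\sum_r\gamma_i(\theta_r))\det\Omega(\zeta)$ is a polynomial of degree $M$ in $\zeta$, with leading coefficient $\prod_r(-h|\d\gamma_i(\theta_r)|^2)$. By Cauchy's inequality, $|\det\Omega(\zeta)|\ge(ch)^M$ for some $|\zeta|=1$. Comparison with (\ref{eq:had}) gives $M^{1/n}\le C\log(CY/h)$, which is the stated bound.

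Now let $\mu_0,\mu_1$ be least favourable. By concavity, so is every prior on the segment between them. Let $\mu$ be the midpoint and $\sigma=\mu_1-\mu_0$. Then $B_{\beta\beta}=0$, so $q(\sigma)=0$. By (\ref{eq:cross}), $\sigma(\cD e)=0$ for every $e=e_j{\bf 1}_i$, and hence for every smooth $e$. Since $\d\gamma\ne0$, the values of $\cD e$ on a finite set can be prescribed at will. Hence $\sigma=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
For almost every $\gamma:\Theta\to\R^m$ the following holds. If $\gamma$ is an immersion, then there are $c,C>0$ such that, for all large integers $N$, the least favourable prior $\mu_N$ at $\epsilon=N^{-1/2}$ is unique and
\[
cN^n\le\#\,{\rm supp}\,\mu_N\le CN^n,\qquad c/N\le W_1(\mu_N,\omega^2\d\theta)\le C/N .
\]
For uniqueness and the upper bound on the support, it suffices that $\d\gamma$ vanish nowhere.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:Z} and the Borel--Cantelli lemma, almost surely $Z_{N^{-1/2}}\le N^2$ for all large $N$. Apply Proposition \ref{prop:count}, Theorem \ref{thm:lower} and (\ref{eq:quant}).
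\end{proof}

\subsection{The limit of the method}
It remains to show that the error in Theorem \ref{thm:main}(2) has the right form.

\begin{theorem}\label{thm:sharp}
For almost every $\gamma:\Theta\to\R^m$ the following holds. If $\gamma$ is an immersion, then there is $C$ such that, for all large integers $N$ and $\epsilon=N^{-1/2}$,
\[
\sup_\theta|\rho_\epsilon(g,\theta)-r_\epsilon|\ge e^{-C/\epsilon^2}
\]
for every estimator $g$ with values in the convex hull of $\gamma(\Theta)$. In particular, the excess risk of every Bayes estimator has oscillation at least $e^{-C/\epsilon^2}$.
\end{theorem}

\begin{proof}
Write $\rho(g,\gamma)$ and $r(\gamma)$ to show the dependence on the map. Fix an integer $R$; the constants below may depend on it. Let $T$ be a large constant, and let $j$ be the first index with $\nu:=\nu_j\ge TN$. Then $\nu\le CTN$. Put $\eta=e^{-2a\nu}$. For $i\le m$, let ${\mathcal A}_{N,i}$ be the set of maps $\gamma$ such that
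\[
\|\gamma\|_{(b_4)}\le R,\qquad\|\langle\d\gamma_i,\d e_j\rangle\|_{L^2}\ge\nu/R,\qquad\sup|\rho(g,\gamma)-r(\gamma)|<\eta
\]
for some estimator $g$ with $|g|\le R$. The last condition is $C^1$-open, so the set is measurable.

Let $e=e_j{\bf 1}_i$. Suppose that $\gamma$ and $\gamma'=\gamma+\zeta e$ both lie in ${\mathcal A}_{N,i}$, with estimators $g$ and $g'$. We claim that, for large $N$,
\begin{equation}\label{eq:diam}
|\zeta|\le e^{-1.2a\nu}.
\end{equation}
One has $|\zeta|\le2Re^{-b_4\nu}$, and one may assume $|\zeta|\ge\eta$. Put
\[
\rho_1=\rho(g',\gamma)-\rho(g,\gamma),\qquad\rho_2=\rho(g',\gamma')-\rho(g',\gamma).
\]
Let $\Pi$ be the orthogonal projection onto the $e_k$ with $\nu_k\ge0.9\nu$. Since $\rho_1+\rho_2$ is within $2\eta$ of a constant, $\|\Pi(\rho_1+\rho_2)\|_{L^2}\le C\eta$.

Passing from $\gamma$ to $\gamma'$ changes the excess risk of uniformly bounded estimators, and hence $r$, by at most $C\nu^{n+1}|\zeta|$. So both $\rho(g,\gamma)$ and $\rho(g',\gamma)$ are at most $r(\gamma)+C\nu^{n+1}|\zeta|$. The excess risk of $(g+g')/2$ is their mean less $\frac14\Ex_\theta|g-g'|^2$, and its maximum is at least $r(\gamma)$. Hence $\Ex_{\theta_0}|g-g'|^2\le C\nu^{n+1}|\zeta|$ for some $\theta_0\in\Theta$. Now
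\[
\rho_1(\theta)=\int(g'-g)\cdot(g'+g-2\gamma(\theta))\,\psi_\epsilon(x-\theta)\,\d x .
\]
By the Cauchy--Schwarz inequality, (\ref{eq:gauss}) and (\ref{eq:bdm}), $\|\rho_1\|_{(b_3)}\le Ce^{CN}(\nu^{n+1}|\zeta|)^{1/2}$. Therefore
\[
\|\Pi\rho_1\|_{L^2}\le Ce^{CN-0.72a\nu}(\nu^{n+1}|\zeta|)^{1/2}.
\]

Next, $\rho_2=-2\zeta h\,Ue_j+O(|\zeta|)$ in $L^2$, where $U$ is the vector field $\nabla\gamma_i$. The function $(\Delta+\nu^2)Ue_j=[\Delta,U]e_j$ has $L^2$-norm at most $C\nu^2$. On the range of $1-\Pi$ one has $\Delta+\nu^2\ge0.19\nu^2$. So $\|(1-\Pi)Ue_j\|_{L^2}\le C$, and for $T$ large
\[
\|\Pi\rho_2\|_{L^2}\ge(2T/R-C)|\zeta|\ge|\zeta| .
\]
The three estimates give $|\zeta|\le C\eta+C\nu^{n+1}e^{CN-1.44a\nu}$. For $T$ large this proves (\ref{eq:diam}).

The coefficient of $e$ in $\gamma$ has density at most $e^{a\nu}$. By (\ref{eq:diam}) and Fubini's theorem, ${\mathcal A}_{N,i}$ has probability at most $e^{-0.2aTN}$. So almost surely, for every $R$, $\gamma$ lies in only finitely many of these sets. If $\gamma$ is an immersion, then
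\[
\sum_i\|\langle\d\gamma_i,\d e_j\rangle\|_{L^2}^2=\|\d\gamma(\nabla e_j)\|_{L^2}^2\ge c\nu^2 .
\]
Thus for a large $R\ge\sup|\gamma|$ and every $N$, the first two conditions hold for some $i$. The third must then fail for all large $N$, which proves the inequality. Finally, for a Bayes estimator, $r_\epsilon$ lies between the minimum and the maximum of the excess risk.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Riemannian immersions}
When $\gamma$ is isometric, the term subtracted from the risk is the constant $n\epsilon^2$. Theorems \ref{thm:main} and \ref{thm:lower} then concern the ordinary minimax risk.

\begin{corollary}\label{cor:iso}
Let $\gamma$ be an analytic riemannian immersion. Then
\[
\inf_g\sup_\theta\Ex_\theta\,\dist(g(X),\gamma(\theta))^2=n\epsilon^2+\sum_{k\le c_0/\epsilon^2}\alpha_k\epsilon^{2k+4}+O(e^{-c/\epsilon^2}),
\]
and $g_\epsilon$ attains this value up to the same error. For small $\epsilon$, the support of every least favourable prior has at least $c\epsilon^{-2n}$ points.
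\end{corollary}

This covers the identity of $\Theta$, with geodesic loss, and the inclusion $\Theta\subset\E$, with squared euclidean loss.

\subsection{Two inclusions}
Let $\gamma$ be the inclusion of a round sphere. By symmetry, the Bayes estimator of the uniform prior has constant risk, so that prior is least favourable. Thus ``almost every'' cannot be replaced by ``every'' in Theorems \ref{thm:upper} and \ref{thm:sharp}. A sheared circle behaves differently.

\begin{proposition}
Let $\gamma$ be the inclusion of the plane curve
\[
\Theta=\big\{(\cos t,\ \sin t+(2-\cos t)^{\sqrt2})\ :\ t\in\R\big\}.
\]
For every $\epsilon$, every least favourable prior has finite support. For small $\epsilon$ it has at least $c\epsilon^{-2}$ atoms.
\end{proposition}

\begin{proof}
The first variation of $B_\epsilon$ vanishes at a least favourable prior. So the risk of its Bayes estimator $g$ takes a constant value $k$ on the support. Since $g$ is bounded, $\Ex_\theta|g(X)-\theta|^2-k$ extends to an entire function $f$ on $\C^2$, which is unbounded on $\R^2$.

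If the support were infinite, $f$ would vanish on $\Theta$. Continuation around $x=2$ would then give
\[
f\big(x,\ \sqrt{1-x^2}+e^{2\pi il\sqrt2}(2-x)^{\sqrt2}\big)=0
\]
for all integers $l$ and all $x$ near $0$. For each such $x$ these zeros have a limit point. So $f\equiv0$, a contradiction. The last statement is Corollary \ref{cor:iso}.
\end{proof}

\noindent{\bf Remark.} For this curve the number of atoms is finite, but it grows faster than the order $\epsilon^{-4/3}$ found for channel capacity on an interval \cite{AM,Fan,Li}. In dimension $n$, Theorem \ref{thm:upper} gives the generic exponent $2n$ for the present problem, in place of $4n/3$.

\begin{thebibliography}{99}

\bibitem{AM} M. C. Abbott and B. B. Machta, {\em A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit}, J. Stat. Phys. {\bf 176} (2019), 214--227.

\bibitem{BD} L. Barletta and A. Dytso, {\em Fisher information and support complexity of Gaussian mixtures}, arXiv:2610.21726.

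\bibitem{Bickel} P. J. Bickel, {\em Minimax estimation of the mean of a normal distribution when the parameter space is restricted}, Ann. Statist. {\bf 9} (1981), 1301--1309.

\bibitem{BdM} L. Boutet de Monvel, {\em Convergence dans le domaine complexe des s\'eries de fonctions propres}, Journ\'ees \'Equations aux d\'eriv\'ees partielles (1979), no.~3.

\bibitem{BK} L. Boutet de Monvel and P. Kr\'ee, {\em Pseudo-differential operators and Gevrey classes}, Ann. Inst. Fourier {\bf 17} (1967), 295--323.

\bibitem{BL} L. T. Butler and B. Levit, {\em A Bayesian approach to the estimation of maps between riemannian manifolds}, arXiv:0705.2540.

\bibitem{BL2} L. T. Butler and B. Levit, {\em A Bayesian approach to the estimation of maps between riemannian manifolds, II: examples}, arXiv:0908.2612.

\bibitem{CS} G. Casella and W. E. Strawderman, {\em Estimating a bounded normal mean}, Ann. Statist. {\bf 9} (1981), 870--878.

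\bibitem{Fan} L. Fan, J. Zou, J. Gao and J. Wang, {\em Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel}, arXiv:2612.08808.

\bibitem{FBD} I M. T. H. Firdaus, L. Barletta and A. Dytso, {\em An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel}, arXiv:2612.01667.

\bibitem{Ghosh} M. N. Ghosh, {\em Uniform approximation of minimax point estimates}, Ann. Math. Statist. {\bf 35} (1964), 1031--1047.

\bibitem{Lebeau} G. Lebeau, {\em The complex Poisson kernel on a compact analytic Riemannian manifold}, lecture notes, Northwestern University, 2013.

\bibitem{Levit} B. Ya. Levit, {\em On the second order asymptotically minimax estimates}, Teor. Veroyatnost. i Primenen. {\bf 25} (1980), 561--576.

\bibitem{Li} L. Li, {\em Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow}, arXiv:2612.10235.

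\bibitem{Nirenberg} L. Nirenberg, {\em An abstract form of the nonlinear Cauchy--Kowalewski theorem}, J. Differential Geom. {\bf 6} (1972), 561--576.

\bibitem{Sj} J. Sj\"ostrand, {\em Singularit\'es analytiques microlocales}, Ast\'erisque {\bf 95} (1982).

\end{thebibliography}

\end{document}
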